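\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Main Results (Informal)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
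\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{MINRES: A Nearly Optimal Certificate for Every Real Positive Definite Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal residual method (MINRES) detects nonpositive curvature as it iterates. With a Gaussian right-hand side and a residual threshold, it becomes a test of positive definiteness that issues a false certificate with probability at most $\delta$. We show that, in exact arithmetic, this test is nearly optimal on each individual real symmetric positive definite matrix. Suppose that some adaptive randomized algorithm with the same guarantee, $0<\delta\le 1/3$, certifies a random rotation of $\bA$ with probability $2/3$ using $k$ matrix-vector products. The algorithm may be designed for the exact eigenvalues of $\bA$. Then MINRES certifies $\bA$ in $O(k\log 2k)$ iterations with probability at least $1-\delta^2$. The constant is absolute, and nothing is assumed about the dimension, the conditioning or the multiplicities. For positive definite linear systems, we prove that MINRES matches every $k$-product solver designed for a given spectrum within $O(k\log^2 2k)$ iterations, and within $O(k\log 2k)$ iterations at small tolerances. The proofs rest on a differential identity for moving one eigenvalue of a real matrix and on a maximum principle for its solutions.
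\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the task of certifying that
\begin{align}
\label{eq:pd}
\bA\succ\zero,
\end{align}
where the symmetric matrix $\bA\in\real^{d\times d}$ is available only through products $\vv\mapsto\bA\vv$. A Hessian-free optimization method faces this task before it can report an approximate second-order stationary point $\ww$ of a function $f$. In that case $\bA=\nabla^2f(\ww)+\varepsilon_H\eye$; see, e.g., \cite{royer,newtonmr}.

Liu and Roosta \cite{liu} showed that the minimal residual method (MINRES) of Paige and Saunders \cite{paige} is well suited to this task. Its residual becomes a nonpositive curvature (NPC) direction as soon as the Krylov subspace contains one. For a generic right-hand side, a complete run without such a direction therefore certifies \eqref{eq:pd}. A complete run can take $d$ iterations, but a random start allows much earlier termination with a small probability of error \cite{kw,dorsselaer,newtonmr}. This raises the question of how good the resulting certificate is. On a particular matrix, one might hope to do far better with block methods, randomized deflation, or an adaptive scheme that exploits prior knowledge of the spectrum.

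For deterministic algorithms, the optimality of Krylov methods for linear systems follows from classical resisting-oracle arguments \cite{nemirovsky}. These arguments do not cover randomization, without which \eqref{eq:pd} cannot be certified in fewer than $d$ products. Lower bounds for randomized algorithms have mainly taken two routes. The first analyzes special ensembles, such as deformed Wigner matrices \cite{simchowitz} and Wishart matrices \cite{braverman}; see \cite{needell} for worst-case bounds on testing semi-definiteness. The second reduces adaptive algorithms to block Krylov methods \cite{chewi,bakshi,dem}. It yields bounds in terms of polynomial approximation on a general set of admissible eigenvalues; see \cite[Theorem 2.4]{dem} and \cite[Theorem 1.7]{angle}. However, the proof gets to choose the dimension and the multiplicities. For example, a lower bound of order $k$ in \cite[Theorem 2.4]{dem} requires dimension at least of order $k^6$. Neither route determines the difficulty of a prescribed matrix, such as one with $d$ simple eigenvalues.

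In this paper, we determine that difficulty, up to a logarithmic factor, for every real positive definite matrix, and we show that MINRES attains it.

We finish this section with our definitions and a summary of the results. Section~\ref{sec:review} recalls what we need about MINRES. Section~\ref{sec:main} contains the analysis, and Section~\ref{sec:conclusion} discusses what remains open. The technical lemmas are proved in Appendix~\ref{sec:appendix}.

\subsubsection*{Notation and definitions}

Bold lower-case and upper-case letters denote vectors and matrices. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\TV$ for the total variation distance between the laws of two random variables. Logarithms are natural, and all arithmetic is exact.

A \emph{list} is a finite multiset of real numbers, identified with a sorted vector. The diagonal matrix of a list $\Lambda$ is $\bL$. If $x$ occurs at least twice in a list $\Gamma$, then $\Gamma\ominus x$ is obtained by deleting \emph{two} copies of $x$.

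\begin{definition}[Test]
\label{def:test}
A $k$-product test is a randomized algorithm that makes at most $k$ adaptively chosen products with a real symmetric $d\times d$ matrix, and then accepts or rejects. Its other computations may be arbitrary Borel maps. It is $\delta$-sound if it accepts each matrix that is not positive definite with probability at most $\delta$. Its acceptance function $\varphi(\Lambda)$ is the probability that it accepts $\bQ\bL\bQ^\T$, where $\bQ$ is a Haar-distributed orthogonal matrix.
\end{definition}

\begin{definition}[Complexity of a Matrix]
\label{def:complexity}
Let $\bA\succ\zero$ have eigenvalue list $\Lambda$, and let $0<\delta\le1/3$. We denote by $k_\delta(\bA)$ the least $k$ for which some $\delta$-sound $k$-product test has $\varphi(\Lambda)\ge2/3$. We also define, over real polynomials,
\begin{align*}
D_\delta(\bA)\triangleq\min\left\{\deg p\;:\;p(0)=1,\ \|p(\bA)\|_F\le\delta^2\right\}.
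\end{align*}
\end{definition}

The test in Definition~\ref{def:complexity} may depend on $\bA$. It has to be sound on all matrices, but it only has to recognize rotations of this one.

\subsubsection*{Contributions}

\begin{informal}
Let $\bA$ be any real symmetric positive definite matrix, and let $0<\delta\le1/3$.
\begin{enumerate}[label=\textbf{Property (\Roman*)},wide]
\item MINRES with a Gaussian right-hand side and a residual threshold is $\delta$-sound. With probability at least $1-\delta^2$, it certifies $\bA$ within $D_\delta(\bA)$ iterations (Theorem~\ref{thm:valid}).
\item No test does much better (Theorem~\ref{thm:main}). For an absolute constant $C$,
\begin{align*}
k_\delta(\bA)\;\le\;D_\delta(\bA)\;\le\;C\,k_\delta(\bA)\log\big(2k_\delta(\bA)\big).
\end{align*}
\item Suppose a randomized $k$-product solver attains relative residual $\varepsilon\le1/2$ with probability $2/3$ for every rotation of $\bA$ and every right-hand side. Then MINRES attains it in $O(k\log^2 2k)$ iterations, and in $O(k\log2k)$ iterations if $k\varepsilon$ is below an absolute constant (Theorem~\ref{thm:solve}).
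\end{enumerate}
\end{informal}

\begin{remark}
Property (I) is a short variation on known a posteriori bounds for the Lanczos process \cite{dorsselaer}. The main result is Property (II). Its overhead involves neither $d$ nor $\delta$. For instance, the usual bounds for a random start contain a factor $\log d$ \cite{kw}. Property (II) says that, on each matrix, the cost of MINRES grows with the dimension only when the cost of every other test does.
\end{remark}

\section{MINRES: Review}
\label{sec:review}

Let $\cK_j=\mathrm{Span}\{\bb,\bA\bb,\ldots,\bA^{j-1}\bb\}$, and let the grade $g$ be the largest dimension of these subspaces. Starting from $\xx_0=\zero$, iteration $j$ of MINRES uses one product with $\bA$ to find $\xx_j\in\cK_j$ that minimizes the norm of $\rr_j=\bb-\bA\xx_j$. Hence
\begin{align}
\label{eq:minres}
\|\rr_j\|=\min\left\{\|p(\bA)\bb\|:\deg p\le j,\ p(0)=1\right\},\qquad \rr_j\perp\bA\cK_j .
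\end{align}
The \emph{NPC condition} at iteration $j$ is
\begin{align}
\label{eq:npc}
\rr_{j-1}^\T\bA\rr_{j-1}\le0.
\end{align}
It can be checked from the scalars of the recurrence \cite[Lemma 1]{liu}. We use the following result \cite[Theorem 1]{liu}: if $j\le g$ and \eqref{eq:npc} fails at iterations $1,\ldots,j$, then $\vv^\T\bA\vv>0$ for all nonzero $\vv\in\cK_j$. In particular, if \eqref{eq:npc} fails through iteration $g$, then $\rr_g=\zero$. So Algorithm~\ref{alg:cert} always stops within $g$ iterations.

\begin{algorithm}[ht]
\caption{\textbf{MINRES as a Test of Positive Definiteness}}
\label{alg:cert}
\begin{algorithmic}
\STATE \textbf{Input:} A symmetric matrix $\bA$ and a level $0<\delta\le1/3$.
\STATE Draw $\bb\sim\mathcal{N}(\zero,\eye)$ and set $\rr_0=\bb$.
\FOR{$j=1,2,\ldots$}
\STATE If \eqref{eq:npc} holds, \textbf{reject} and return the NPC direction $\rr_{j-1}$.
\STATE Complete iteration $j$ of MINRES. If $\|\rr_j\|\le\delta$, \textbf{accept}.
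\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{MINRES: Optimality properties}
\label{sec:main}

We first analyze Algorithm~\ref{alg:cert} (Section~\ref{sec:valid}). We then prove an inequality that all tests obey (Section~\ref{sec:limit}), and apply it to certification (Section~\ref{sec:optimal}) and to linear systems (Section~\ref{sec:solve}).

\subsection{Validity and cost of the certificate}
\label{sec:valid}

\begin{theorem}[Certificate for $\bA\succ\zero$]
\label{thm:valid}
Algorithm~\ref{alg:cert} is $\delta$-sound. If $\bA\succ\zero$, it always accepts, and with probability at least $1-\delta^2$ it does so within $D_\delta(\bA)$ iterations.
\end{theorem}

\begin{proof}
Suppose it accepts at iteration $j$, and write $\rr_j=p(\bA)\bb$ with $\deg p\le j$ and $p(0)=1$. Let $\theta\in\mathbb{C}$ be a root of $p$, and factor $p(x)=(1-x/\theta)q(x)$. Since $j\le g$, the vector $\yy=q(\bA)\bb$ is a nonzero element of the complexification of $\cK_j$. Hence $\yy^*\bA\yy>0$. The orthogonality in \eqref{eq:minres} gives $\yy^*\bA\yy=\|\bA\yy\|^2/\theta$, so $\theta>0$. It follows that $p\ge1$ on $(-\infty,0]$.

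If $\bA\not\succ\zero$, fix a unit eigenvector $\uu$ with a nonpositive eigenvalue. Acceptance implies $|\uu^\T\bb|\le|\uu^\T\rr_j|\le\delta$, an event of probability at most $\delta$.

If $\bA\succ\zero$, the algorithm never rejects. For the polynomial in Definition~\ref{def:complexity}, we have $\Ex\|p(\bA)\bb\|^2=\|p(\bA)\|_F^2\le\delta^4$. Markov's inequality and \eqref{eq:minres} finish the proof.
\end{proof}

\subsection{What $k$ products reveal about a spectrum}
\label{sec:limit}

\subsubsection*{Removing adaptivity}

Let $\bO(x)=\bO_0+x\bO_1+x^2\bO_2$ have real symmetric $k\times k$ coefficients. With $\zz\sim\mathcal{N}(\zero,\eye_k)$, put
\begin{align*}
\chi(x)=\Ex\exp\big(\mathrm{i}\,\zz^\T\bO(x)\zz\big),\qquad R(x)=\det\big(\eye-2\mathrm{i}\,\bO(x)\big),\qquad F(\Lambda)=\prod_{\lambda\in\Lambda}\chi(\lambda).
\end{align*}
Here $R$ is a polynomial of degree at most $2k$, the function $\chi$ is smooth, and $R\chi^2=1$ on $\real$. Let $\cF$ be the real span of the real and imaginary parts of all such $F$, regarded as functions on lists of length $d$. Every linear relation that holds in $\cF$ is inherited by adaptive tests.

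\begin{lemma}
\label{lem:blind}
Let $d\ge2k$, and let $\mu$ be a finite signed measure on lists of length $d$ with $\int\psi\,d\mu=0$ for all $\psi\in\cF$. Then $\int\varphi\,d\mu=0$ for the acceptance function $\varphi$ of every $k$-product test.
\end{lemma}

\begin{proof}
Let $\nu$ be the signed mixture, under $\mu$, of the laws of $\bA=\bQ\bL\bQ^\T$. Call a finite signed measure on symmetric matrices \emph{$j$-blind} if its image under $\bA\mapsto(\bA\vv_1,\ldots,\bA\vv_j)$ is zero for all fixed $\vv_1,\ldots,\vv_j$. For $j=0$, this means that its total mass is zero.

We first show that $\nu$ is $k$-blind. Let $\bG\in\real^{d\times k}$ be standard Gaussian. As a function of $(\bO_0,\bO_1,\bO_2)$, the number $F(\Lambda)$ is the characteristic function of $(\bG^\T\bL^j\bG)_{j=0,1,2}$. So the $\mu$-mixture of the laws of this triple vanishes. Fix $\bV\in\real^{d\times k}$ with orthonormal columns. Since $\bG(\bG^\T\bG)^{-1/2}$ has the law of $\bQ^\T\bV$, the mixture of the laws of
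\begin{align*}
(\bT_1,\bT_2)=(\bV^\T\bA\bV,\ \bV^\T\bA^2\bV)
\end{align*}
also vanishes. The law of $\bA$ is invariant under conjugation by the orthogonal maps that fix $\bV$. Hence $\bA\bV$ has the law of $\bV\bT_1+\mathbf{W}(\bT_2-\bT_1^2)^{1/2}$, where $\mathbf{W}$ is an independent uniform orthonormal $k$-frame orthogonal to $\bV$. This construction does not involve $\Lambda$, so $\nu$ is $k$-blind.

Next, we show by induction on $j$ that a $j$-blind measure $\nu$ gives mass zero to the acceptance set of any deterministic $j$-product test. This is clear for $j=0$. For $j\ge1$, let $\vv_1$ be the first query. Write $\nu=hP$ with $P$ a probability measure and $h$ bounded, and set $\nu_{\yy}=hP(\,\cdot\mid\bA\vv_1=\yy)$. For fixed vectors $\vv_l,\ww_l$, blindness gives
\begin{align*}
\int\exp\Big(\mathrm{i}\sum_{l=2}^j\ww_l^\T\bA\vv_l\Big)\,d\nu_{\yy}(\bA)=0
\end{align*}
for almost every $\yy$. Outside a single null set, this holds for all rational $\vv_l,\ww_l$, and then for all real ones by continuity. So almost every $\nu_{\yy}$ is $(j-1)$-blind. Apply the inductive hypothesis to the test that remains after the response $\yy$, and integrate over $\yy$. For a randomized test, integrate over the seed as well.
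\end{proof}

\subsubsection*{Moving one eigenvalue}

For a list $\Gamma$ of length $d+2$, consider the polynomial $a_\Gamma(x)=R(x)F(\Gamma)$, of degree at most $2k$. From $R\chi^2=1$ we get $(R\chi)'=R'\chi/2$. Therefore, with $\psi=F$,
\begin{subequations}
\label{eq:identities}
\begin{align}
a_\Gamma(x)&=\psi(\Gamma\ominus x)&&\text{if $x$ occurs at least twice in $\Gamma$},\label{eq:collision}\\
\frac{d}{dt}\Big[a_{\Theta\cup\{t\}}(t)\Big]&=\frac12\,a'_{\Theta\cup\{t\}}(t)&&\text{for every list $\Theta$ of length $d+1$}.\label{eq:transport}
\end{align}
\end{subequations}
The prime differentiates the polynomial while the list is held fixed. Both identities are linear. So every $\psi\in\cF$ has a smooth family of real polynomials $a_\Gamma$ of degree at most $2k$ that satisfies \eqref{eq:identities}.

Take $\Gamma=\Lambda\cup\{0,0\}$, so that $a_\Gamma(0)=\psi(\Lambda)$. At a repeated eigenvalue, \eqref{eq:collision} equates $a_\Gamma$ with a value of $\psi$ on a singular matrix, which soundness controls. This is reminiscent of knot removal identities for simplex splines \cite{micchelli}. At a simple eigenvalue, \eqref{eq:collision} says nothing. Our approach is to slide the eigenvalue until it meets another one, using \eqref{eq:transport}. The polynomial changes along the way, so we must bound a whole family of polynomials at once.

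We now describe this family. Fix $\kappa=10^{-6}$ and $K=3\cdot10^6$. Given $k$, let $N$ be the least positive integer with
\begin{align}
\label{eq:parameters}
N\ge\frac{32}{\kappa}\log(6kN),\qquad\text{and put}\qquad m=6kN,\qquad n=2m .
\end{align}
Thus $N=O(\log2k)$ and $n=O(k\log2k)$.

Let $\Lambda$ be a list of $d$ positive numbers that contains \emph{nodes} $x_1<\cdots<x_n$, with given weights $\eta_l\in(0,1]$. The Lagrange coefficients for evaluation at zero are
\begin{align}
\label{eq:lagrange}
c_l=\prod_{j\ne l}\left(1-x_l/x_j\right)^{-1}.
\end{align}
A node with $\eta_l<1$ is an \emph{anchor}. We require that each anchor occur at least twice in $\Lambda$, and that $x_1$ be an anchor if there are any. Anchors serve only to make Theorem~\ref{thm:main} independent of the dimension.

Put $x_0=0$, and define the \emph{cells} $I_j=[x_{2j-2},x_{2j}]$ for $1\le j\le m$. A cell is \emph{pinned} if it contains an anchor, and \emph{free} otherwise. Let $\cC$ be the set of all $s=(s_1,\ldots,s_m)$ such that $s_j\in I_j$ for free cells, and $s_j$ is the smallest anchor in $I_j$ for pinned cells. The list $\Gamma(s)$ is obtained from $\Lambda\cup\{0,0\}$ by replacing one copy of $x_{2j-1}$ by $s_j$ in each free cell. Let $s^\circ\in\cC$ have $s^\circ_j=x_{2j-1}$ in all free cells. Then $s^\circ_1=x_1$ and $\Gamma(s^\circ)=\Lambda\cup\{0,0\}$.

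\begin{theorem}
\label{thm:extrapolate}
In this setting, let $H\ge1$ satisfy $|c_l|\eta_l\le H$ for all $l$. Let $\varphi$ be the acceptance function of a $k$-product test, and suppose that for some $\delta>0$:
\begin{enumerate}[label=\textbf{(\alph*)}]
\item $\varphi(\Sigma)\le\delta$ for every list $\Sigma$ that contains $0$;
\item if there are anchors, one of them, $x_*$, satisfies
\begin{align*}
|\varphi(\Gamma(s)\ominus x_l)-\varphi(\Gamma(s)\ominus x_*)|\le\delta\eta_l\qquad\text{for all $s\in\cC$ and all anchors $x_l$}.
\end{align*}
\end{enumerate}
Then $\varphi(\Lambda)\le K\delta H^{1/N}$.
\end{theorem}

\begin{proof}
Let $\mathcal{S}$ be the compact set of lists of length $d$ in $[0,\max\Lambda]$ that contain $0$. Let $\mathcal{Y}$ be the disjoint union of $\mathcal{S}$ and one copy of $\cC$ for each anchor. For a function $\psi$ on lists, define $\mathcal{T}\psi$ on $\mathcal{Y}$ as follows. It equals $\psi$ on $\mathcal{S}$, and on the copy of $\cC$ for $x_l$ it equals
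\begin{align*}
\eta_l^{-1}\big[\psi(\Gamma(s)\ominus x_l)-\psi(\Gamma(s)\ominus x_*)\big].
\end{align*}

Take $\psi\in\cF$ and set $a_s=a_{\Gamma(s)}$. Set $\beta_s=a_s(x_*)$, or $\beta_s=0$ if there are no anchors. If $s_j$ is an endpoint of a free cell, it is repeated in $\Gamma(s)$, and $\Gamma(s)\ominus s_j\in\mathcal{S}$. This includes the case $s_1=0$, where $0$ occurs three times. By \eqref{eq:identities}, the hypotheses of Lemma~\ref{lem:maximum} hold for any $\delta>\|\mathcal{T}\psi\|_\infty$. Hence
\begin{align*}
|\psi(\Lambda)|=|a_{s^\circ}(0)|\le KH^{1/N}\|\mathcal{T}\psi\|_\infty,\qquad\psi\in\cF .
\end{align*}

By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $\mathcal{Y}$, of norm at most $KH^{1/N}$, such that $\psi(\Lambda)-\int\mathcal{T}\psi\,d\omega=0$ for all $\psi\in\cF$. The left side is the integral of $\psi$ against a fixed finite signed measure on lists. By Lemma~\ref{lem:blind}, it also vanishes for $\psi=\varphi$. Finally, (a) and (b) give $\|\mathcal{T}\varphi\|_\infty\le\delta$.
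\end{proof}

\subsection{Near-optimality on every matrix}
\label{sec:optimal}

\begin{theorem}[Near-Optimality of the Certificate]
\label{thm:main}
There is an absolute constant $C$ such that, for every real symmetric $\bA\succ\zero$ and every $0<\delta\le1/3$,
\begin{align}
\label{eq:main}
k_\delta(\bA)\le D_\delta(\bA)\le C\,k_\delta(\bA)\log\big(2k_\delta(\bA)\big).
\end{align}
In particular, with probability at least $1-\delta^2$, Algorithm~\ref{alg:cert} certifies $\bA$ within $Ck_\delta(\bA)\log(2k_\delta(\bA))$ iterations.
\end{theorem}

\begin{proof}
For the first inequality, truncate Algorithm~\ref{alg:cert} after $D_\delta(\bA)$ iterations and use Theorem~\ref{thm:valid}. The last assertion follows from that theorem and the second inequality, which we now prove.

Let $\Lambda=(\lambda_1,\ldots,\lambda_d)$ be the eigenvalue list of $\bA$. Take a $\delta$-sound $k$-product test with $\varphi(\Lambda)\ge2/3$, and put $\delta_0=10^{-14}$. If $\delta>\delta_0$, repeat the test a fixed number of times on independent random rotations of its input, and take a majority vote. The new test is $\delta_0$-sound and still has $\varphi(\Lambda)\ge2/3$. Since $D_\delta\le D_{\delta_0}$, we may assume that $\delta\le\delta_0$ and $k\ge6$, at the cost of a constant factor in $k$. Define $N$ and $n$ by \eqref{eq:parameters}. We construct two polynomials $p_1,p_2$ of degree less than $n$, both equal to $1$ at zero.

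\medskip\noindent\emph{A uniformly small polynomial.} We claim that $p_1$ can be chosen with
\begin{align}
\label{eq:p1}
\max_i|p_1(\lambda_i)|\le\delta^{N/2}.
\end{align}
This is clear if $\Lambda$ has fewer than $n$ distinct values. Otherwise, apply Lemma~\ref{lem:duality} with unit weights, and let $\vartheta\le1$ be the minimax value. Theorem~\ref{thm:extrapolate}, with no anchors and $H=1/\vartheta$, gives $2/3\le K\delta\vartheta^{-1/N}$. Thus $\vartheta\le(2K\delta)^N\le\delta^{N/2}$.

\medskip\noindent\emph{A polynomial that removes the dimension.} Take the numbers $\tau_i$ from Lemma~\ref{lem:smooth} with $u=2n$, and set
\begin{align*}
w_i=\min\{1,\,4n\tau_i/\delta_0\}.
\end{align*}
Call $\lambda_i$ \emph{hidden} if $w_i<1$. We claim that $p_2$ can be chosen with
\begin{align}
\label{eq:p2}
\|p_2(\bA)\|_F^2\le2n+\sum_iw_i^2\le500\,\delta_0^{-2}n^8 .
\end{align}
The second inequality follows from $\sum_i\tau_i^2\le26nk^5$. If fewer than $2n$ eigenvalues are hidden, then $p_2=1$ satisfies the first.

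Otherwise, let $\lambda^\circ$ be the smallest hidden eigenvalue. It suffices to find $p_2$ with $|p_2|\le1$ on $[0,\lambda^\circ]$ and $|p_2(\lambda_i)|\le w_i$ for all $\lambda_i\ge\lambda^\circ$. If the latter eigenvalues take fewer than $n$ distinct values $\lambda$, use the product of the factors $1-x/\lambda$. If not, apply Lemma~\ref{lem:duality} to them with the weights $w_i$. This gives a value $\vartheta$, a minimizer $p_2$, and nodes $x_l$ with weights $\eta_l$. Since $p_2$ is positive and decreasing on $[0,x_1]$, we have $|p_2|\le1$ on $[0,\lambda^\circ]$. Moreover,
\begin{align*}
\vartheta\eta_1=p_2(x_1)\le p_2(\lambda^\circ)<\vartheta,
\end{align*}
so $\eta_1<1$. It remains to prove that $\vartheta\le1$.

Suppose that $\vartheta>1$. Then $|c_l|\eta_l\le1$ for all $l$. For each hidden node, add one more copy of it to $\Lambda$ and delete a hidden eigenvalue that was not selected as a node. There are at least $n$ of the latter. Call the resulting list $\Lambda'$; it has length $d$. Let $J$ consist of the indices of the nodes and of the deleted eigenvalues, so that $|J|\le2n$. All the lists used below contain the eigenvalues with indices outside $J$. Hence Lemmas~\ref{lem:moments} and~\ref{lem:smooth} give
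\begin{align*}
\varphi(\Lambda')\ge\frac23-2n\cdot\frac{\delta_0}{4n}>\frac12 .
\end{align*}
Now form the lists $\Gamma(s)$ from $\Lambda'$. The anchors are the hidden nodes; let $x_*$ be one of least weight $\eta_*$. Passing through $\cM(\Gamma(s))$ and using the same two lemmas, we get
\begin{align*}
|\varphi(\Gamma(s)\ominus x_l)-\varphi(\Gamma(s)\ominus x_*)|\le\frac{\delta_0}{4n}(2\eta_l+2\eta_*)\le\delta_0\eta_l
\end{align*}
for every anchor $x_l$. Theorem~\ref{thm:extrapolate} with $H=1$ then yields $\varphi(\Lambda')\le K\delta_0<1/2$. This contradiction proves \eqref{eq:p2}.

\medskip\noindent\emph{Conclusion.} By \eqref{eq:parameters}, we have $\delta_0^{N/4}\le\delta_0^2e^{-N/8}\le\delta_0^2n^{-4}$. So \eqref{eq:p1} and \eqref{eq:p2} give
\begin{align*}
\|p_1(\bA)p_2(\bA)\|_F\le23\,\delta_0^{-1}n^4\,\delta^{N/2}\le\delta^{N/4}\le\delta^2 .
\end{align*}
Therefore $D_\delta(\bA)\le2n=O(k\log2k)$.
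\end{proof}

\begin{example}
Let $\bA=\mathrm{tridiag}(-1,2,-1)$. Its eigenvalues $2-2\cos\theta_l$, where $\theta_l=l\pi/(d+1)$ and $1\le l\le d$, are all simple. Suppose that $p(0)=1$, $\|p(\bA)\|_F\le1/9$ and $\deg p+1\le(d+1)/8$. The trigonometric polynomial $S(\theta)=\cos^2(\theta/2)\,p(2-2\cos\theta)$ is bounded by $1$ at all multiples of $\theta_1$. Bernstein's inequality gives first $\|S\|_\infty\le2$, and then $S(\theta_1)\ge1-\pi/4>1/9$, which is impossible. By Theorem~\ref{thm:main}, certifying a random rotation of this one matrix takes $\Omega(d/\log d)$ products, even at $\delta=1/3$ and with all its eigenvalues known.
\end{example}

\subsection{Linear systems}
\label{sec:solve}

\begin{theorem}
\label{thm:solve}
There are absolute constants $c,C>0$ with the following property. Let $\bA\succ\zero$ be real symmetric, $k\ge1$ and $0<\varepsilon\le1/2$. Suppose that a randomized algorithm, given any $\bb$ and any $\bB$ orthogonally similar to $\bA$, uses at most $k$ products with $\bB$ and returns $\xx$ with $\|\bb-\bB\xx\|\le\varepsilon\|\bb\|$ with probability at least $2/3$. Then, for every $\bb$, MINRES on $\bA$ attains $\|\rr_j\|\le\varepsilon\|\bb\|$ within
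\begin{enumerate}[label=\textbf{(\alph*)}]
\item $Ck\log(2k)$ iterations if $\varepsilon\le c/k$;
\item $Ck\log^2(2k)$ iterations in all cases.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} Define $N$ and $n$ by \eqref{eq:parameters} for $k+1$ products. We may assume that $\bA$ has at least $n$ distinct eigenvalues. Lemma~\ref{lem:duality} with unit weights gives $n$ nodes and a value $\vartheta\le1$. By \eqref{eq:minres}, it suffices to show that $\vartheta\le\varepsilon$.

Let $\bA_2$ be the diagonal matrix of the remaining eigenvalues. Define a test for $n\times n$ matrices $\bB$ as follows. Draw $\zz$ uniformly from the unit sphere of $\real^n$, and run the solver on $\bB\oplus\bA_2$ and $(\zz,\zero)$ for at most $k$ products. Accept if it returns a vector whose residual, checked with one more product, has norm at most $\varepsilon$.

This test accepts each rotation of $\mathrm{diag}(x_1,\ldots,x_n)$ with probability at least $2/3$. If $\bB$ has a unit null vector $\uu$, acceptance forces $|\uu^\T\zz|\le\varepsilon$, which has probability at most $\delta=\varepsilon\sqrt n$. Since $n=O(k^{3/2})$, a sufficiently small $c$ ensures that $\delta\le10^{-14}\varepsilon^{1/4}$. Theorem~\ref{thm:extrapolate} with $H=1/\vartheta$ gives $\vartheta\le(2K\delta)^N\le\delta^{N/2}\le\varepsilon$.

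\textbf{(b)} Apply the solver $5j$ times to the current residual, keeping a correction only if it reduces the residual norm by the factor $\varepsilon$. By Markov's inequality for the waiting time, at least $j$ corrections are kept with probability at least $2/3$. This is a solver with $5j(k+1)$ products and tolerance $\varepsilon^j$. Part (a) applies to it for some $j=O(\log2k)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The NPC condition and a residual threshold turn MINRES into a test of positive definiteness that needs no spectral information. We showed that, on every real positive definite matrix and at every level $0<\delta\le1/3$, its number of products is within a logarithmic factor of that of the best test designed for that matrix. Equivalently, the polynomial degree $D_\delta(\bA)$ determines the complexity of each matrix up to this factor.

We do not know whether the logarithm in \eqref{eq:main} is necessary. Our constant is very large, so the result concerns orders of growth rather than practical iteration counts. It also assumes exact arithmetic and no access to a preconditioner. Finally, we have not shown that MINRES is nearly optimal on each \emph{indefinite} matrix, either for finding an NPC direction or for solving a linear system.

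\appendix
\section{Technical Lemmas}
\label{sec:appendix}

\subsubsection*{The maximum principle}

Here the nodes, weights, cells and the set $\cC$ are those of Section~\ref{sec:limit}, and $|c_l|\eta_l\le H$ with $H\ge1$. We compare polynomials with a logarithmic potential that has a small charge at each $s_j$. Comparing polynomial zeros with eigenvalue counts is familiar from the study of superlinear convergence \cite{beckermann}. In our argument the charges move with the eigenvalues.

Define
\begin{align*}
\gamma=\frac{32}{\kappa N},\qquad q_1=\frac3N,\qquad q_j=\frac{j^{-\gamma}}{N}\quad(2\le j\le m).
\end{align*}
By \eqref{eq:parameters}, $\gamma\le1/\log m\le1/2$. Hence $q_j<\kappa/2$ and $\sum_jq_j\ge m/(eN)>2k$.

For $s\in\cC$ and $y\ge0$, let $\rho_s(y)$ be the smaller of $y+x_1$ and the least $\rho$ such that $\sum_{|s_j-y|\le\rho}q_j\ge\kappa$. It is positive, because at most two of the $s_j$ lie at any one point. It is $1$-Lipschitz in $y$, and also in $s$ for the maximum norm. With $\nu_1=x_1$ and $\nu_j=s_j$ for $j\ge2$, set
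\begin{align*}
V_s(z)&=\sum_jq_j\log\frac{\max\{|z-s_j|,\ \rho_s(s_j)/6\}}{\nu_j},\qquad z\in\mathbb{C},\\
V_{s,i}&=\sum_jq_j\log\frac{\max\{|s_i-s_j|,\ \rho_s(s_i)\}}{\nu_j},\qquad 1\le i\le m.
\end{align*}
Note that $V_{s^\circ}(0)=0$.

\begin{lemma}
\label{lem:potential}
Let $s\in\cC$. Let $\eta=1$ if $I_i$ is free, and let $\eta$ be the weight of the anchor $s_i$ otherwise. Then
\begin{align*}
V_{s,i}\ge-1-\frac1N\log(H/\eta).
\end{align*}
\end{lemma}

\begin{proof}
Write $y=s_i$, $\rho=\rho_s(y)$ and $H'=H/\eta$. For $x>0$, put
\begin{align*}
h(x)=\log\frac{\max\{|y-x|,\rho\}}{x},\qquad L=\log\frac{y+\rho}{\rho},\qquad \bar h=\log\frac{y+\rho}{x_1}.
\end{align*}
Either $\rho\ge x_1$, or $[y-\rho,y+\rho]$ contains some $s_j$ with $j\ge2$. So $\bar h\ge0$. The function $h$ decreases to its minimum $-L$ at $y+\rho$, and is nondecreasing and nonpositive afterwards. Also $h(x_l)\le\bar h$ for all $l$. We first show that
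\begin{align}
\label{eq:nodesum}
\sum_{l=1}^nh(x_l)\ge-\log H'-2L .
\end{align}
If $y$ is a node, this follows from \eqref{eq:lagrange} and $h\ge-L$. If $y<x_1$, it follows in the same way from $1-y/x_j\ge1-x_1/x_j$. Otherwise $y$ lies between nodes $x_l,x_{l+1}$ of a free cell, and $|c_l|,|c_{l+1}|\le H$. The function
\begin{align*}
t\mapsto\log(t/x_l)+\sum_{j\ne l,l+1}\log|1-t/x_j|
\end{align*}
is concave on $[x_l,x_{l+1}]$. Its values at the endpoints are at least $-\log|c_l|$ and $-\log|c_{l+1}|$, so its value at $y$ is at least $-\log H$. Since $h(x_l)\ge\log(y/x_l)-L$ and $h(x_{l+1})\ge-L$, we get \eqref{eq:nodesum}.

Let $h_\pm=\max\{\pm h,0\}$, and put
\begin{align*}
P_\pm=\sum_lh_\pm(x_l),\qquad Q_\pm=\sum_{j\ge2}q_jh_\pm(s_j).
\end{align*}
The term $j=1$ of $V_{s,i}$ is at least $q_1\log(\rho/x_1)$. Hence
\begin{align}
\label{eq:split}
V_{s,i}\ge\frac3N(\bar h-L)+Q_+-Q_- .
\end{align}
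We compare $Q_\pm$ with $P_\pm$ by integrating over level sets. For $t\ge0$, let $n_t$ be the number of nodes in the initial interval $\{h>t\}$. Put $b_t=\lfloor n_t/2\rfloor$ and $q_*=(b_0+1)^{-\gamma}/N$. This interval contains $s_2,\ldots,s_{b_t}$, and
\begin{align*}
\sum_{j=2}^{b_t}j^{-\gamma}\ge\frac{(b_t+1)^{1-\gamma}-1}{1-\gamma}-1\ge\frac{n_t\,(b_0+1)^{-\gamma}}{2(1-\gamma)}-3 .
\end{align*}
Integration over $0\le t\le\bar h$ gives
\begin{align}
\label{eq:plus}
Q_+\ge\frac{q_*P_+}{2(1-\gamma)}-\frac{3\bar h}{N}.
\end{align}
Next, $\{h<-t\}$ is an interval, and it is empty for $t\ge L$. An interval that contains $v$ of the points $s_j$, counted with multiplicity, contains at least $2v-3$ nodes. If $j\ge2$ and $h(s_j)<0$, then $j>b_0$ and so $q_j\le q_*$. Consequently,
\begin{align}
\label{eq:minus}
Q_-\le q_*(P_-+3L)/2 .
\end{align}
By \eqref{eq:nodesum} and \eqref{eq:minus}, $P_+\ge2Q_-/q_*-\log H'-5L$. Insert this in \eqref{eq:plus} and \eqref{eq:split}, and use $q_*/(2(1-\gamma))\le1/N$, to obtain
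\begin{align*}
V_{s,i}\ge\gamma Q_--\frac{8L}{N}-\frac{\log H'}{N}.
\end{align*}
If $L<\log4$, we are done. Otherwise $y\ge3\rho$, so $[y-\rho,y+\rho]$ carries charge at least $\kappa$. At least $\kappa/2$ of it comes from indices $j\ge2$. On this interval, $h\le-L+\log2\le-L/2$. Thus $\gamma Q_-\ge\gamma\kappa L/4=8L/N$.
\end{proof}

\begin{lemma}
\label{lem:maximum}
Let the real polynomials $a_s$, of degree at most $2k$, and the real numbers $\beta_s$ depend continuously on $s\in\cC$. Suppose that for some $\delta>0$ and all $s\in\cC$:
\begin{enumerate}[label=\textbf{(\roman*)}]
\item in each free cell, with the other coordinates fixed, $s_j\mapsto a_s(s_j)$ has derivative $a_s'(s_j)/2$;
\item $|a_s(s_j)|\le\delta$ whenever $I_j$ is free and $s_j$ is one of its endpoints;
\item $|\beta_s|\le\delta$, and $|a_s(x_l)-\beta_s|\le\delta\eta_l$ for every anchor $x_l$.
\end{enumerate}
Then $|a_{s^\circ}(0)|\le K\delta H^{1/N}$.
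\end{lemma}

\begin{proof}
Let
\begin{align*}
Z=\sup\left\{|a_s(z)-\beta_s|\,e^{-V_s(z)}:s\in\cC,\ z\in\mathbb{C}\right\}.
\end{align*}
Then $|a_{s^\circ}(0)|\le Z+\delta$, and we may assume that $Z>0$. For fixed $s$, the function $\log|a_s-\beta_s|-V_s$ is subharmonic off the circles $|z-s_j|=\rho_s(s_j)/6$. It tends to $-\infty$ at infinity, because $\sum_jq_j>2k$. By the maximum principle and compactness, $Z$ is finite and is attained at some $s$ and some $z^*$ on the circle about some $s_i$.

Fix these, and put $y=s_i$, $\rho=\rho_s(y)$ and $M=Z\exp(V_{s,i})$. With $\eta$ as in Lemma~\ref{lem:potential}, we will prove that
\begin{align}
\label{eq:goal}
M\le\delta\eta/\kappa .
\end{align}
That lemma then gives $Z\le(e\delta/\kappa)\,\eta\,(H/\eta)^{1/N}\le(e/\kappa)\,\delta H^{1/N}$, and the result follows.

\medskip\noindent\emph{Step 1: local bounds.} Call $j$ \emph{near} if $|s_j-y|<\rho$, and \emph{far} otherwise. The near indices include $i$ and have total charge less than $\kappa$. For far $j$, put $\zeta_j=(z-y)/(s_j-y)$. On $|z-y|<\rho$, define
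\begin{align*}
E(z)=\prod_{j\text{ far}}(1-\zeta_j)^{q_j}.
\end{align*}
This function is analytic, has no zeros, is positive on the real axis, and has $E(y)=1$.

For near $j$, we have either $\rho_s(s_j)\ge\rho/2$ or $|z^*-s_j|\ge\rho/3$. So the maximum in the $j$th term of $V_s(z^*)$ is at least $\rho/12$, and
\begin{align}
\label{eq:lower}
|a_s(z^*)-\beta_s|\ge12^{-\kappa}M|E(z^*)| .
\end{align}

Let $s(t)\in\cC$ be obtained by replacing $s_i$ by $t$, where $|t-y|\le\rho$. If $I_i$ is pinned, only $t=y$ is allowed. Put $f_t=a_{s(t)}-\beta_{s(t)}$. The Lipschitz properties give $\rho_{s(t)}(x)\le2\rho+|x-y|$. So the maximum in the $j$th term of $V_{s(t)}(z)$ is at most $\rho+|z-y|$ for near $j$, and at most $|s_j-y|\max\{|1-\zeta_j|,1/2\}$ for far $j$. By the definition of $Z$, for all $z\in\mathbb{C}$,
\begin{align}
\label{eq:upper}
|f_t(z)|\le M\,v(t)\left(1+\frac{|z-y|}{\rho}\right)^{\kappa}\prod_{j\text{ far}}\max\left\{|1-\zeta_j|,\tfrac12\right\}^{q_j}.
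\end{align}
Here $v(t)$ accounts for the change in $\nu_i$. It equals $1$ if $i=1$, and $(y/t)^{q_i}$ if $i\ge2$.

If $i\ge2$, then $\rho\le2y$. So in all cases $v(t)\le2^\kappa$ for $|t-y|\le\rho/4$. For such $t$, by \eqref{eq:upper}, the analytic function
\begin{align*}
g_t=\frac{f_t}{3^\kappa ME}
\end{align*}
is bounded by $1$ on $|z-y|\le\rho/2$. By \eqref{eq:lower}, $|g_y(z^*)|\ge36^{-\kappa}\ge1-4\kappa$. Apply Harnack's inequality to $1-\mathrm{Re}(e^{-\mathrm{i}\theta}g_y)$, where $\theta=\arg g_y(z^*)$. Since $|z^*-y|$ is a third of the radius of the disc, we get
\begin{align}
\label{eq:center}
|g_y(y)|\ge1-8\kappa .
\end{align}
If $I_i$ is pinned, (iii) and \eqref{eq:center} give $M\le2\delta\eta$, which proves \eqref{eq:goal}.

Now let $I_i$ be free, and suppose that \eqref{eq:goal} fails. Rescale the whole family, changing its sign if necessary, so that $3^\kappa M=1$ and $g_y(y)>0$. Then $\delta<\kappa$. The function $A(t)=a_{s(t)}(t)$ satisfies
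\begin{align}
\label{eq:A}
A(y)\ge1-9\kappa,\qquad A'(t)=f_t'(t)/2,\qquad |A|\le\kappa\ \text{ at the endpoints of $I_i$}.
\end{align}
We derive a contradiction in two steps.

\medskip\noindent\emph{Step 2: the potential is nearly flat at $y$.} The function $U=\log E$ is concave on $(y-\rho,y+\rho)$. Choose $\sigma\in\{-1,1\}$ with $\sigma U'(y)\le0$. Then $U$ is nonincreasing along $t=y+\sigma u$, $u\ge0$. Let $u_0\le\rho/4$ be maximal subject to $t\in I_i$ and $E(t)\ge1/2$. On $[0,u_0]$, put
\begin{align*}
G(t)=\frac{A(t)}{E(t)}=g_t(t)+\frac{\beta_{s(t)}}{E(t)},\qquad \Delta(u)=1+2\kappa-G(t).
\end{align*}
Then $\Delta\ge1-g_t(t)\ge0$ and $\Delta(0)\le11\kappa$. The Schwarz--Pick lemma on the disc of radius $\rho/4$ about $t$ gives
\begin{align*}
|g_t'(t)|\le\frac4\rho\big(1-g_t(t)^2\big)\le\frac{8\Delta}{\rho}.
\end{align*}
By \eqref{eq:A}, $G'=g_t'(t)/2-(G+\beta_{s(t)}/E)\,U'/2$. Therefore
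\begin{align}
\label{eq:ode}
\frac{d\Delta}{du}\le\frac{4\Delta}{\rho}-\frac{|U'(t)|}{2}(1-\Delta).
\end{align}
As long as $\Delta\le1/2$, Gr\"onwall's inequality gives $\Delta\le11e\kappa\le30\kappa$. So this bound holds on all of $[0,u_0]$. Integrating \eqref{eq:ode} and using $\Delta(u_0)\ge0$, we find that
\begin{align*}
-U(y+\sigma u_0)\le4(11\kappa+30\kappa)=164\kappa .
\end{align*}
At $y+\sigma u_0$ we thus have $E>1/2$ and $A\ge1/4$. By \eqref{eq:A}, this point is not an endpoint of $I_i$. Hence $u_0=\rho/4$.

Let $S=\sum_{j\text{ far}}q_j(s_j-y)^{-2}$. Along the path, $U''\le-16S/25$. Taylor's theorem gives $|U'(y)|\rho/4+S\rho^2/50\le164\kappa$, and so
\begin{align}
\label{eq:flat}
|U'(y)|\,\rho\le656\kappa,\qquad S\rho^2\le8200\kappa .
\end{align}

\medskip\noindent\emph{Step 3: moving to an endpoint.} For every complex $\zeta$,
\begin{align*}
\log\max\{|1-\zeta|,\tfrac12\}\le\tfrac12\big(|1-\zeta|^2-1\big)=-\mathrm{Re}\,\zeta+\tfrac12|\zeta|^2 .
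\end{align*}
So the product in \eqref{eq:upper} is at most $\exp(|U'(y)||z-y|+S|z-y|^2/2)$. For $|z-y|\le11\rho$, by \eqref{eq:flat} and $M\le1$,
\begin{align*}
|f_t(z)|\le v(t)\,12^\kappa\exp\big(7216\kappa+496100\kappa\big)\le2v(t).
\end{align*}
Cauchy's estimate gives $|f_t'(t)|\le v(t)/(5\rho)$ for $t\in I_i$ with $|t-y|\le\rho$.

Some endpoint $y'$ of $I_i$ lies within $\rho$ of $y$. Indeed, either $\rho>y$, or $[y-\rho,y+\rho]$ contains a point $s_j$ with $j\ne i$. The integral of $v$ between $y$ and $y'$ is at most $2|y-y'|$. This is clear for $i=1$, and for $i\ge2$ it follows from $v(t)\le\max\{1,\sqrt{y/t}\}$. Hence $|A(y)-A(y')|\le1/5$, which contradicts \eqref{eq:A}.
\end{proof}

\subsubsection*{Eigenvalues that a test cannot count}

For a list $\Theta=(\theta_i)$ and independent vectors $\zz_i\sim\mathcal{N}(\zero,\eye_k)$, define the random moments
\begin{align*}
\cM(\Theta)=\Big(\sum_i\theta_i^j\,\zz_i\zz_i^\T\Big)_{j=0}^{2k}.
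\end{align*}
The next lemma is a form of the block Krylov reduction of Chewi et al.\ \cite{chewi}.

\begin{lemma}
\label{lem:moments}
For any $k$-product test and lists $\Lambda,\Lambda'$ of length $d$, we have $|\varphi(\Lambda)-\varphi(\Lambda')|\le\TV(\cM(\Lambda),\cM(\Lambda'))$.
\end{lemma}

\begin{proof}
We simulate the test on $\bQ\bL\bQ^\T$ while revealing $\bQ$ gradually. Let $\bG$ have rows $\zz_i^\T$. At each stage, $\bQ^\T$ has been fixed on a subspace $\mathcal{V}$, initially $\{\zero\}$. Given the past, $\bQ$ is uniform subject to this restriction.

Consider a query $\vv$. If it has a nonzero component orthogonal to $\mathcal{V}$, then $\bQ^\T$ maps the direction of that component to a uniform unit vector in $(\bQ^\T\mathcal{V})^\perp$. Sample this vector by projecting and normalizing an unused column of $\bG$, and enlarge $\mathcal{V}$. Next form $\yy=\bL\bQ^\T\vv$. If it has a nonzero component orthogonal to $\bQ^\T\mathcal{V}$, then $\bQ$ maps the direction of that component to a uniform unit vector in $\mathcal{V}^\perp$. Sample this vector with independent randomness, and enlarge $\mathcal{V}$ again. The response $\bQ\yy$ is now determined.

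Every vector of $\bQ^\T\mathcal{V}$ can be stored through its coefficients as a combination of the columns of $\bL^j\bG$, $0\le j\le k$. The simulation needs only inner products of such vectors, and these are determined by $\cM(\Lambda)$. So $\varphi(\Lambda)=\Ex\,\Psi(\cM(\Lambda))$ for a function $\Psi$ with values in $[0,1]$ that does not depend on $\Lambda$.
\end{proof}

\begin{lemma}
\label{lem:smooth}
Let $k\ge6$, $u\ge1$ and $\Lambda=(\lambda_1,\ldots,\lambda_d)$. There are numbers $\tau_i>0$ with $\sum_i\tau_i^2\le13uk^5$ and the following property. If $|J|\le u$, $i\in J$, and a list $\Theta$ contains $(\lambda_j)_{j\notin J}$, then
\begin{align*}
\TV\big(\cM(\Theta\cup\{\lambda_i\}),\cM(\Theta)\big)\le\tau_i .
\end{align*}
\end{lemma}

\begin{proof}
For an index set $S$, let $\tau(i,S)$ be the total variation distance between the moments of the sublists indexed by $S\cup\{i\}$ and by $S\setminus\{i\}$. We first show that
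\begin{align}
\label{eq:influence}
\sum_{i\in S}\tau(i,S)^2\le3k^5 .
\end{align}
The moments for $S$ equal $\sum_{j\in S}\xi_j\ww_j$. Here the $\xi_j=\|\zz_j\|^2$ are independent $\chi^2_k$ variables. The vectors $\ww_j$ are independent of them and lie in a space of dimension $D=(2k+1)k(k+1)/2$.

Condition on the $\ww_j$. Let $\mathbf{P}$ be the orthogonal projector onto the row space of the matrix with columns $\ww_j$, and put $\ell_i=P_{ii}$. Then $\sum_i\ell_i\le D$. If $\ell_i<1$, we have
\begin{align*}
\ww_i=\sum_{j\ne i}\alpha_j\ww_j,\qquad\alpha_j=\frac{P_{ij}}{1-\ell_i},\qquad\|\alpha\|^2=\frac{\ell_i}{1-\ell_i}.
\end{align*}
So including the term $i$ amounts to shifting $(\xi_j)_{j\ne i}$ by $\xi_i\alpha$. The logarithmic derivative of the $\chi^2_k$ density has mean zero and variance $1/(2k-8)\le1$. Integrating along the shift and using the Cauchy--Schwarz inequality, we see that a fixed shift changes the product law by at most its Euclidean norm in total variation. Since $\Ex\xi_i=k$, the conditional distance is at most $k\sqrt{2\ell_i}$ when $\ell_i\le1/2$. The same bound is trivial when $\ell_i>1/2$. Thus $\tau(i,S)^2\le2k^2\,\Ex\ell_i$, and \eqref{eq:influence} follows from $2k^2D\le3k^5$.

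Now include each index in $S$ independently with probability $1/(2u)$, and define $\tau_i^2=2\,\Ex\,\tau(i,S)^2+1/d$. Since $\tau(i,S)$ is independent of the event $i\in S$, \eqref{eq:influence} gives $\sum_i\tau_i^2\le12uk^5+1$. With probability at least $1/2$, the set $S$ misses $J$. On that event, the distance in the statement is at most $\tau(i,S)$, because adding independent summands cannot increase total variation distance. Hence that distance is at most $\tau_i$.
\end{proof}

\subsubsection*{Selecting the nodes}

The last lemma is the classical duality for discrete Chebyshev approximation.

\begin{lemma}
\label{lem:duality}
Let finitely many positive numbers $\lambda_i$, with weights $w_i>0$, take at least $n\ge2$ distinct values. Let $p$ minimize $\max_i|p(\lambda_i)|/w_i$ subject to $\deg p<n$ and $p(0)=1$, and let $\vartheta>0$ be the minimum. Then one can select nodes $x_1<\cdots<x_n$ among the $\lambda_i$, with corresponding weights $\eta_l$, such that
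\begin{align*}
\sum_l|c_l|\eta_l=1/\vartheta,\qquad p(x_1)=\vartheta\eta_1 .
\end{align*}
Moreover, $p$ is positive and decreasing on $[0,x_1]$.
\end{lemma}

\begin{proof}
By linear programming duality, $1/\vartheta$ is the minimum of $\sum_i|\alpha_i|w_i$ over all $\alpha$ such that $\sum_i\alpha_iq(\lambda_i)=q(0)$ whenever $\deg q<n$. A basic optimal solution is supported on at most $n$ indices, and their values are distinct. It uses exactly $n$, since otherwise some such $q$ would vanish on its support but not at zero. Its nonzero entries are therefore the coefficients \eqref{eq:lagrange}, whose signs are $(-1)^{l-1}$. Equality holds in $1=\sum_lc_lp(x_l)\le\vartheta\sum_l|c_l|\eta_l$, so $p(x_l)=(-1)^{l-1}\vartheta\eta_l$. Hence $p$ has $n-1$ roots in $(x_1,x_n)$ and no others, which gives the last claim.
\end{proof}

\end{document}
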